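# Unmixing Imperfect Demonstrations: When One Confidence Score Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based imitation learning separates an expert from other demonstrators by asking an annotator to score state-action pairs. We ask how much of the confidence function is already determined by the unlabeled pairs and the dynamics. For $k$ deterministic demonstrators in a finite Markov decision process, we give a counting condition that is necessary and sufficient for their pooled occupancy measure to determine all of them under generic dynamics. If the transition kernel is slightly perturbed and the demonstrators differ pairwise in at least $40k^3$ states, then **one nonzero confidence score** and $\mathrm{poly}^{O(k)}$ unlabeled pairs recover the expert exactly. The expert may be a minority, and no trajectories or demonstrator identities are used. The exponential dependence on $k$ is necessary. For two demonstrators, a null-vector computation suffices.

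## 1 Introduction

Imitation learning (IL) often works with data pooled from demonstrators of unequal skill. Wu et al. [2019] model such data as independent state-action pairs from a mixture $p$ of occupancy measures, in which the expert has weight $\alpha$. Of these pairs, $n_u$ are unlabeled and $n_c$ carry the *confidence score* $r(x)=\alpha p_{\rm opt}(x)/p(x)$. Their methods, 2IWIL and IC-GAIL, use the scores to correct adversarial imitation [Ho and Ermon, 2016]. Both of their error bounds retain an $n_c^{-1/2}$ term and a Rademacher complexity at sample size $n_c$, however large $n_u$ is.

These analyses treat $r$ as an arbitrary class posterior. However, $rp$ is a multiple of an occupancy measure, so it satisfies a flow equation at every state. This suggests a question: *can the confidence function be computed from the unlabeled data and the dynamics?*

The difficulty is a matching problem. Unlabeled pairs show which actions are taken at each state. They do not show which action at one state belongs with which action at another. In some environments, resolving this costs one score per state (Proposition 4.5).

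We show that, for deterministic demonstrators, such environments are exceptional. We first characterize the sets of demonstrators that can be unmixed under generic dynamics (Theorem 4.1). Our main result is a finite-sample guarantee for any kernel after a small random perturbation (Theorem 4.2). The unlabeled pairs recover all $k$ demonstrators, and a single score tells which one is the expert. The number of scores does not depend on the size of the environment or on the horizon. The number of unlabeled pairs is polynomial for fixed $k$, and it must grow exponentially with $k$ (Proposition 4.3). Finally, we give a polynomial-time method for two demonstrators (Theorem 4.4).

## 2 Related work

We review learning from several demonstrators, and then the results behind our tools.

### 2.1 Learning from mixed demonstrations

Tangkaratt et al. [2021] remove the scores from the model of Wu et al. by assuming $\alpha>1/2$. Beliaev et al. [2022] and Pan et al. [2026] estimate expertise from data grouped by demonstrator. Schur [2026] uses demonstrator identities to identify latent actions. In the last two works, as in ours, a few labels remove a final relabeling ambiguity. We assume neither a majority nor a grouping.

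Sheebaelhamd et al. [2026] also study independent pairs from several deterministic experts. Their main bound requires, for each expert, a number of attributed samples linear in the number of disagreement states. They prove a minimax lower bound and extend their method to pooled data. Their learner does not know the kernel, which is the source of information that we use. Van der Laan and Kallus [2026] use the flow equation to calibrate occupancy ratios for a given target policy.

### 2.2 Decomposition of mixtures and generic independence

Methods for learning mixtures of Markov chains link observations through time, using three-state paths [Gupta et al., 2016] or longer trajectories [Kausik et al., 2023]. Feinberg and Rothblum [2012] construct decompositions of an occupancy measure into deterministic policies. We study when a short decomposition is unique and stable.

The counting rule for generic linear independence in Lemma A.1 is known in other language. It is a case of Dilworth truncation [Lovász, 1977], and of the theory of generic zero patterns of MDS codes [Dau et al., 2014; Brakensiek et al., 2023]. Our main technical step, Lemma B.2, controls *approximate* dependence, simultaneously over exponentially many competing policies. We work in the smoothed-analysis framework of Spielman and Teng [2004]. Discretizing near-null vectors and bounding distances between columns are standard techniques for least singular values [Sankar et al., 2006; Rudelson and Vershynin, 2008].

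## 3 Background

### 3.1 Occupancy measures

Consider a Markov decision process with $S\ge2$ states, $A\ge2$ actions, kernel $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Let $\mathcal X$ be the set of state-action pairs. Policies are stationary and deterministic unless stated otherwise. We identify a policy $\pi$ with its $S$ pairs $(s,\pi(s))$. The *distance* between two policies is the number of states at which they differ.

Let $d_\pi=(1-\gamma)(\mathrm{Id}-\gamma P_\pi^\top)^{-1}\mu$. The normalized occupancy measure $p_\pi$ puts mass $d_\pi(s)$ on $(s,\pi(s))$. Let $H\subset\mathbb R^S$ be the hyperplane of vectors with sum zero. The *flow matrix* $M:\mathbb R^{\mathcal X}\to H$ has columns
$$m_x=e_s-\gamma P(\cdot\mid x)-(1-\gamma)\mu,\qquad x=(s,a).$$
Since $\mathrm{Id}-\gamma P_\pi^\top$ is invertible, a vector $q$ supported on $\pi$ satisfies
$$Mq=0\iff q\text{ is a multiple of }p_\pi. \tag{1}$$
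In particular, the $S$ columns indexed by any policy span $H$.

### 3.2 Smoothed kernels

For an arbitrary kernel $P^0$ and $\sigma\in(0,1]$, the *$\sigma$-smoothed kernel* is
$$P(\cdot\mid x)=(1-\sigma)P^0(\cdot\mid x)+\sigma\xi_x,$$
where the $\xi_x$ are independent and uniform on the probability simplex. For a failure probability $\delta\in(0,1)$, we write
$$\beta=\frac{\gamma\sigma\delta}{S^3A}.$$

## 4 Recovering confidence from unlabeled data

We first settle identifiability and then present two methods. All proofs are in the Appendix.

### 4.1 Problem setting

The demonstrators are distinct policies $T=\{\pi_1,\dots,\pi_k\}$, with $k\ge2$ and positive weights $\nu_i$ summing to one. The expert is $\pi_1$, and $\alpha=\nu_1$. Write $p_i=p_{\pi_i}$, $d_i=d_{\pi_i}$, $\nu_{\min}=\min_i\nu_i$, and
$$p=\sum_{i=1}^k\nu_ip_i,\qquad r_i(x)=\frac{\nu_ip_i(x)}{p(x)}.$$
The confidence function is $r=r_1$.

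As in Wu et al. [2019], the learner receives independent draws from $p$, of which $n_u$ are unlabeled and $n_c$ are scored. Let $\hat p$ be the empirical distribution of the unlabeled draws. The learner knows $P,\mu,\gamma,k$, but not $T$ or $\nu$. In statements about smoothed kernels, $T$ and $\nu$ are fixed before the perturbation is drawn.

### 4.2 Identifiability

A *decomposition* of $p$ is a set of at most $k$ policies, with positive weights, whose mixture is $p$. If the decomposition is unique, then $r$ is one of $k$ functions that can be computed from $p$.

A set of policies *disagrees* at a state if its members do not all take the same action there. We call $T$ *diverse* if every $U\subseteq T$ that disagrees at two or more states uses at least $S+|U|$ state-action pairs in total.

**Theorem 4.1.** *Fix $\gamma$, $\mu$ and $T$.*

*(a) If $T$ is diverse, then for every $\nu$ and Lebesgue-almost every $P$, the only decomposition of $p$ is $(T,\nu)$.*

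*(b) If $T$ is not diverse, then for every $\nu$ and every $P$ there is another decomposition.*

*(c) Let $P$ be any kernel. Suppose that some state is reached by all demonstrators and that they take $k$ different actions there. Then for almost every $\nu$, every decomposition has the same weighted components $\nu_ip_i$.*

Part (a) includes equal weights, which Wu et al. use in their experiments. Any two policies are diverse. Three policies fail to be diverse only if they disagree at exactly two states and use two actions at each.

The largest diverse sets have exactly $S(A-1)$ members. The upper bound follows by taking $U=T$. It is attained by the policies at distance one from a fixed policy.

### 4.3 Unmix and name

The first method fits a mixture to the unlabeled data and then consults one score.

> **Algorithm 1 (Unmix and name)**
>
> 1. Find at most $k$ policies $\hat\pi_i$ and mixture weights $\hat\nu_i$ minimizing $\|\hat p-\sum_i\hat\nu_ip_{\hat\pi_i}\|_1$.
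> 2. Set $\hat r_i=\hat\nu_ip_{\hat\pi_i}/\sum_l\hat\nu_lp_{\hat\pi_l}$, with $0/0=0$.
> 3. Let $(x,\tilde r)$ be the scored pair with the largest score.
> 4. Return the policy $\hat\pi_i$ that minimizes $|\hat r_i(x)-\tilde r|$.

#### 4.3.1 Theoretical analysis

Theorem 4.1 gives no useful sample bound on its own. There are up to $A^{kS}$ competing sets of policies, and one of them could produce a mixture exponentially close to $p$. The next theorem rules this out.

**Theorem 4.2.** *Let $P$ be $\sigma$-smoothed, and let the demonstrators be at pairwise distance at least $40k^3$. Allow each score an arbitrary error of size at most $\alpha\beta^3/4$. If*
$$n_c\ge\frac{\log(1/\delta)}{\alpha},\qquad n_u\ge(\nu_{\min}^2\beta^{20})^{-5k}=\Big(\frac{SA}{\gamma\sigma\delta\nu_{\min}}\Big)^{O(k)},$$
*then with probability at least $1-5\delta$ over the kernel and the data, Step 1 of Algorithm 1 finds $T$ and Step 4 returns $\pi_1$.*

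The condition on $n_c$ only ensures that some scored pair has nonzero confidence. Neither bound depends on the horizon $1/(1-\gamma)$.

When scores are few, the unlabeled sample must be exponential in $k$.

**Proposition 4.3.** *Let $A=2$, $S\ge320k^3$ and $\nu_i=1/k$, and let $P$ be any fixed or smoothed kernel. Suppose a learner sees scores rounded to $b$ bits and finds the expert with probability at least $2/3$ for every $T$ as in Theorem 4.2. Then*
$$n_c\,(b+\log_22S)+\frac{2S}{k}\log_2(n_u+1)\ge\frac S2-1.$$

Thus $n_u\ge2^{k/8}-1$ whenever the scored data occupy at most $S/4-1$ bits.

### 4.4 Spectral unmixing of two demonstrators

Let $k=2$, and suppose both demonstrators reach every state. This holds almost surely for a smoothed kernel. Let $F$ be the set of states where they disagree. The case $|F|=1$ is trivial, so assume $D=|F|\ge2$.

Let $E\subseteq H$ be the orthogonal complement of the columns $m_x$ of the shared pairs, and let $\Pi$ be the orthogonal projection onto $E$. These $S-D$ columns are independent by (1), so $\dim E=D-1$. For $s\in F$, let $x_s^+$ and $x_s^-$ be the two demonstrated pairs, in either order. Define a matrix $B$ with columns
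$$B_s=\Pi\big(p(x_s^+)\,m_{x_s^+}-p(x_s^-)\,m_{x_s^-}\big),\qquad s\in F.$$
It depends only on $p$ and the dynamics. Put $u_s=2r(x_s^+)-1\in\{\pm1\}$. Then
$$Bu=\Pi M(\nu_1p_1-\nu_2p_2)=0. \tag{2}$$
So the centered confidence scores form a null vector of a matrix that can be estimated without scores.

> **Algorithm 2 (Spectral unmixing)**
>
> 1. Form $\hat B$ by using $\hat p$ in place of $p$.
> 2. Compute a unit null vector $\hat u$ of $\hat B$.
> 3. For $s\in F$, give $x_s^+$ to the first policy if $\hat u_s>0$, and to the second otherwise. Give $x_s^-$ to the other policy, and the shared pairs to both.

One score at a disagreement pair, which is $0$ or $1$, then names the expert.

#### 4.4.1 Theoretical analysis

Let $\kappa$ be the $(D-1)$-th largest singular value of $B$, and let $p_{\min}$ be the smallest nonzero value of $p$.

**Theorem 4.4.** *(a) For every kernel under which both demonstrators reach every state, $\kappa>0$ for all but at most $D-1$ values of $\alpha$.*

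*(b) For every $\alpha$ and a $\sigma$-smoothed kernel, with probability at least $1-2\delta$ we have $\kappa\ge\delta\beta^2/(8S^{3/2})$ and $p_{\min}\ge\nu_{\min}\beta$.*

*(c) If $\kappa>0$, Algorithm 2 returns $T$ with probability at least $1-2\delta$ whenever*
$$n_u\ge\max\Big\{\frac{32D\log(e/\delta)}{\kappa^2},\ \frac{\log(2S/\delta)}{p_{\min}}\Big\}.$$

### 4.5 Discussion

We examine the assumptions on the dynamics and on the demonstrators.

**Role of the dynamics.** For worst-case kernels and weights, both the statistical and the computational conclusions fail.

**Proposition 4.5.** *Let $k=A=2$.*

*(a) For some kernel and some distribution over equally weighted demonstrators at distance $S$, any learner that knows $p$ and chooses $n_c$ pairs to be scored finds the expert with probability at most $2^{n_c-S}$.*

*(b) It is NP-hard to decide whether a given occupancy measure is a mixture of two deterministic policies.*

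**Role of determinism.** Wu et al. allow arbitrary randomized demonstrators, but our question needs some restriction. Suppose $p$ has full support and $\alpha\le\min_xp(x)$. Then for every $\pi$, the vector $(p-\alpha p_\pi)/(1-\alpha)$ is the occupancy measure of a randomized policy, so $p$ excludes no expert.

**Demonstrators that depend on the kernel.** For fixed $\nu$, Theorem 4.1(a) holds for all diverse $T$ at once, since there are finitely many. The guarantee for Step 1 in Theorem 4.2 also allows $T$ to be chosen after the perturbation, provided the pairwise distances are at least $40k^3+S/5$ (Appendix B.3).

## 5 Conclusion

For deterministic demonstrators and generic dynamics, unlabeled pairs determine the demonstrators exactly when they are diverse. In smoothed environments with separated demonstrators, one score then suffices to identify the expert.

The results concern finite spaces and a known kernel. The constants in Theorem 4.2 are far from practical, and Algorithm 1 is an exhaustive search. We leave open a polynomial-time method for three demonstrators, finite-sample bounds for all diverse sets, and perturbations that keep the kernel sparse.

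## References

- M. Beliaev, A. Shih, S. Ermon, D. Sadigh, R. Pedarsani. Imitation learning by estimating expertise of demonstrators. ICML, 2022.
- J. Brakensiek, S. Gopi, V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. STOC, 2023.
- S. H. Dau, W. Song, C. Yuen. On the existence of MDS codes over small fields with constrained generator matrices. ISIT, 2014.
- E. Feinberg, U. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. Math. Oper. Res., 2012.
- R. Gupta, R. Kumar, S. Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.
- J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. ICML, 2023.
- L. Lovász. Flats in matroids and geometric graphs. Combinatorial Surveys, 1977.
- C. Pan, N. Lu, K. Arulkumaran, J. Hughes. Imitating the imperfect: Offline-to-online robust imitation learning from heterogeneous demonstrators. arXiv:2611.16020, 2026.
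- C. A. Rogers, G. C. Shephard. Convex bodies associated with a given convex body. J. London Math. Soc., 1958.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.
- A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.
- F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.
- Z. Sheebaelhamd, L. Viano, V. Cevher, C. Vernade. Split the differences, pool the rest: Provably efficient multi-objective imitation. arXiv:2605.12000, 2026.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- V. Tangkaratt, N. Charoenphakdee, M. Sugiyama. Robust imitation learning from noisy demonstrations. AISTATS, 2021.
- L. van der Laan, N. Kallus. Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858, 2026.
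- Y.-H. Wu, N. Charoenphakdee, H. Bao, V. Tangkaratt, M. Sugiyama. Imitation learning from imperfect demonstration. ICML, 2019. arXiv:1901.09387.

## A Proof for identifiability

For a nonempty set $U$ of policies, let $a_s$ be the number of actions it uses at $s$, and put
$$\Delta(U)=\Big|\bigcup U\Big|-S=\sum_s(a_s-1).$$

**Lemma A.1.** *For almost every $P$, every set $U$ whose occupancy measures are minimally linearly dependent satisfies $\Delta(U)\le|U|-2$.*

*Proof.* Fix $U=\{\tau_1,\dots,\tau_j\}$. Consider the tuples $(q_1,\dots,q_j)$ with $q_i$ supported on $\tau_i$ and $\sum_iq_i=0$. They form a vector space of dimension $jS-|\bigcup U|=(j-1)S-\Delta(U)$. Let $\mathcal Q$ consist of the tuples whose span has dimension $j-1$, taken up to a common scalar. It is either empty or a manifold of dimension $(j-1)S-\Delta(U)-1$.

A minimal dependence $\sum_ic_ip_{\tau_i}=0$ gives an element of $\mathcal Q$ annihilated by $M$. For each element of $\mathcal Q$, the linear maps $\mathbb R^{\mathcal X}\to H$ that annihilate it form a subspace of codimension $(j-1)(S-1)$. The pairs consisting of an element and an annihilating map therefore form a manifold of dimension
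$$SA(S-1)-(\Delta(U)-j+2).$$
If $\Delta(U)\ge j-1$, its projection to the space of maps is a null set. Finally, $P\mapsto M$ is an injective affine map between spaces of dimension $SA(S-1)$, and there are finitely many $U$. ∎

### A.1 Proof of Theorem 4.1

**(a)** By diversity, every nonempty $U\subseteq T$ has $\Delta(U)\ge|U|-1$, with equality only if $U$ disagrees at no more than one state. Take a kernel as in Lemma A.1. Then $p_1,\dots,p_k$ are independent.

Their span contains no $p_\pi$ with $\pi\notin T$. Otherwise some $U\cup\{\pi\}$ with $U\subseteq T$ is minimally dependent, and
$$\Delta(U)\le\Delta(U\cup\{\pi\})\le|U|-1.$$
Both inequalities must be equalities. So $\pi$ uses only pairs of $U$, and $U$ disagrees at no more than one state. This forces $\pi\in U$, a contradiction.

Now fix $T'\ne T$ with $|T'|\le k$, and let $L$ be the span of its occupancy measures. If $L$ contained every $p_i$, the two spans would be equal, and the preceding paragraph would give $T'=T$. Hence $\{c\in\mathbb R^k:\sum_ic_ip_i\in L\}$ is a proper subspace.

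It remains to treat the given weights $\nu$. Occupancy measures are rational functions of $P$, so $\dim L$ takes its maximum value $\ell$ almost everywhere. Choose a strictly positive kernel that attains this maximum and satisfies Lemma A.1.

For $t\in\mathbb R^{\mathcal X}$ near the all-ones vector, the columns $m_x/t_x$ form the flow matrix of another kernel. By (1), its occupancy measures are $t\odot p_\pi/\langle t,p_\pi\rangle$, where $\odot$ is the entrywise product. Under this kernel, $L$ becomes $t\odot L$ and $p$ becomes
$$t\odot\sum_i\frac{\nu_i}{\langle t,p_i\rangle}\,p_i.$$
Since the $p_i$ are independent, these coefficients cover a neighborhood of $\nu$ in $\mathbb R^k$ as $t$ varies. So for some $t$ the mixture lies outside $t\odot L$.

Thus some minor of order $\ell+1$ of the matrix $[\,p,\ (p_\pi)_{\pi\in T'}]$ is a nonzero rational function of $P$. It is nonzero almost everywhere, and there $p\notin L$. Excluding the finitely many $T'$ leaves only $T$, and independence determines the weights.

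**(b)** Suppose $\sum_ic_ip_i=0$ with $c\neq0$. Then $\sum_ic_i=0$, and $\nu+tc$ gives another decomposition for small $t$. So assume the $p_i$ are independent.

Let $U\subseteq T$ violate diversity, so that $\Delta(U)\le|U|-1$. The vectors of $\ker M$ supported on $\bigcup U$ form a space of dimension $\Delta(U)+1$. Hence $|U|=\Delta(U)+1$, and the occupancy measures of $U$ are a basis of this space.

At least two of the $a_s$ exceed one, so $\prod_sa_s>1+\sum_s(a_s-1)=|U|$. Some $\pi\notin U$ therefore uses only pairs of $U$. Write $p_\pi=\sum_ic_ip_i$ with $c$ supported on $U$. Then $\sum_ic_i=1$, and $\pi\notin T$ by independence. With $t=\min_{c_i>0}\nu_i/c_i$,
$$p=t\,p_\pi+\sum_i(\nu_i-tc_i)p_i$$
has nonnegative weights, at most $k$ of which are positive.

**(c)** Restricting to the given state shows that the $p_i$ are independent. It also shows that an identity $p_\pi=\sum_ic_ip_i$ has only one nonzero coefficient, so that $p_\pi$ equals some $p_i$.

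Hence a set of at most $k$ policies either has exactly the occupancy measures $p_1,\dots,p_k$, or spans a space that meets their span in a proper subspace. Almost every $\nu$ avoids these finitely many subspaces. ∎

## B Proofs for Algorithm 1

### B.1 Preliminaries

Let $\mathcal G$ be the event that $\gamma\sigma\xi_x(s)\ge\beta$ for all $x,s$. Since $\Pr(\xi_x(s)<t)\le St$, we have $\Pr(\mathcal G)\ge1-\delta$. On $\mathcal G$, every policy has $d_\pi(s)\ge\beta$ at every state.

We have $\mathbb E\|\hat p-p\|_2\le n_u^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat p-p\|_2\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{n_u}}\le\sqrt{\frac{2\log(e/\delta)}{n_u}}. \tag{3}$$

**Lemma B.1.** *Let $Z$ be uniform on a convex body $K\subset\mathbb R^n$ that contains a Euclidean ball of radius $t$. The orthogonal projection of $Z$ onto any $l$-dimensional subspace $L$ has density at most $(n/2t)^l$.*

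*Proof.* The inequality of Rogers and Shephard [1958] states that, for every $z$,
$$\mathrm{vol}_l(\mathrm{proj}_LK)\,\mathrm{vol}_{n-l}\big(K\cap(z+L^\perp)\big)\le\binom nl\mathrm{vol}_n(K).$$
So the density is at most $\binom nl/\mathrm{vol}_l(\mathrm{proj}_LK)$. The projection contains a cross-polytope of volume $(2t)^l/l!$. ∎

### B.2 Approximate dependence requires nearby policies

**Lemma B.2.** *Let $k\ge2$, $S\ge40k^3$, $R\ge20k^3$ and $0<\eta\le\beta^{20}$. Fix a policy $\pi$. Outside an event of probability at most $\eta^{1+(R-20k^3)/2}$, the following holds on $\mathcal G$.*

*Whenever $\pi,\tau_1,\dots,\tau_j$ are distinct policies, $j\le2k-1$, $c_0\in[\eta,1]$, $|c_i|\le1$, and*
$$\Big\|c_0p_\pi+\sum_{i=1}^jc_ip_{\tau_i}\Big\|_1<\eta^{2k},$$
*at least two of the $\tau_i$ are at distance less than $R$ from $\pi$.*

The proof rounds the vectors $p_{\tau_i}$ to a grid and groups the roundings by their Gram matrix. At each state, the number of roundings is bounded by the volume of a section of an ellipsoid. The probability of each rounding is bounded by the inverse volume of the corresponding projection. An approximate dependence makes the section much smaller than the projection.

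*Proof.* Put $\epsilon=\eta^{2k}$. We use $1/\beta\ge S^3A$, $S\ge320$ and $j<2k<S$ to absorb constants and polynomial factors into powers of $\beta$.

**Step 1: coordinates relative to $\pi$.** Condition on $(\xi_x)_{x\in\pi}$, and assume that these vectors satisfy the inequalities defining $\mathcal G$. Write $d=d_\pi$, so that $d(s)\ge\beta$, and let $Y=\mathcal X\setminus\pi$.

The columns of $M$ indexed by $\pi$ form $M_\pi=\mathrm{Id}-W^\top$, where $W$ is a stochastic matrix with entries at least $\beta$. Hence $W^\top$ contracts the $\ell_1$ norm on $H$ by a factor of at most $1-\beta$. So $J=(M_\pi|_H)^{-1}$ has $\ell_1$ operator norm at most $1/\beta$.

Define $g_s\in\mathbb R^Y$ by $g_s(x)=d(s)+(Jm_x)(s)$. Then $\sum_s|g_s(x)|\le3/\beta$ for every $x$.

If $w\in\ker M$, then $w|_\pi=(\mathbf 1^\top w|_\pi)\,d-\sum_{x\in Y}w(x)Jm_x$. Equivalently,
$$w(s,\pi(s))=(\mathbf 1^\top w)\,d(s)-\langle g_s,w|_Y\rangle\qquad\text{for all }s. \tag{4}$$
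Use (4) at one state $s$ to bound $|\mathbf 1^\top w|$, and then sum it in absolute value over all states. This gives, for every $s$,
$$\|w\|_1\le\beta^{-1}|w(s,\pi(s))|+4\beta^{-2}\|w|_Y\|_1. \tag{5}$$

Fix a state $s_*$. For each $x\in Y$, the vector $(g_s(x))_{s\ne s_*}$ is an invertible affine image of $\xi_x$. Moving it by Euclidean length $\beta$ moves $Jm_x$ by at most $2\sqrt S\beta$ in $\ell_1$. This moves each entry of $m_x$ by at most $2\sqrt S\beta\le\gamma\sigma/S$, which is feasible from the center of the simplex.

Thus $(g_s)_{s\neq s_*}$ is uniform on a convex body that has dimension at most $1/\beta$ and contains a ball of radius $\beta$. By Lemma B.1,
$$\text{any $l$ orthonormal coordinates of $(g_s)_{s\ne s_*}$ have joint density at most }(2\beta^2)^{-l}. \tag{6}$$

**Step 2: a minimal dependence gives a determinant inequality.** Consider the subsets $C\subseteq\{1,\dots,j\}$ with
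$$\Big\|c_0p_\pi+\sum_{i\in C}c_ip_{\tau_i}\Big\|_1<c_0\eta^{|C|}.$$
The full set qualifies, and the empty set does not. No singleton qualifies, because $\pi$ has a pair that $\tau_i$ lacks, which contributes at least $c_0\beta$.

Pass to an inclusion-minimal such subset and rename it $\{1,\dots,j\}$. Now $j\ge2$. Put
$$z=c_0p_\pi+\sum_ic_ip_{\tau_i},\qquad t=c_0\eta^j\ge\epsilon,\qquad I_s=\{i:\tau_i(s)\ne\pi(s)\},\qquad h=\sum_s|I_s|.$$
Then $\|z\|_1<t$. The number $h$ is the sum of the distances from $\pi$ to the $\tau_i$, so it suffices to exclude $h\ge R$.

Let $y_i=p_{\tau_i}|_Y$. Round its entries down to multiples of $\epsilon$ to obtain $\tilde y_i$, so that $\|y_i-\tilde y_i\|_1\le S\epsilon$. Let $Q$ have columns $\tilde y_i$, and set
$$\Gamma=Q^\top Q+\epsilon^2\mathrm{Id},\qquad c=(c_1,\dots,c_j).$$
For an index set $I$, we write $Q_I$ for the corresponding columns, and $\Gamma_I$ and $(\Gamma^{-1})_I$ for principal submatrices. Since $\sum_ic_iy_i=z|_Y$,
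$$\sqrt{c^\top\Gamma c}\le t+jS\epsilon+\sqrt j\,\epsilon\le t/\beta. \tag{7}$$

Fix $s$ with $I=I_s\ne\emptyset$, and let $w=z-\sum_{i\in I}c_ip_{\tau_i}$. Minimality gives $\|w\|_1\ge t\eta^{-|I|}$. Also $|w(s,\pi(s))|=|z(s,\pi(s))|<t$. By (5),
$$\Big\|\sum_{i\in I}c_i\tilde y_i\Big\|_1\ge\|w|_Y\|_1-t-jS\epsilon\ge\frac{\beta^2}{4}t\eta^{-|I|}-(2+jS)t\ge\frac{\beta^2}8t\eta^{-|I|}.$$
Passing to the Euclidean norm gives
$$\sqrt{c_I^\top\Gamma_Ic_I}\ge\beta^3t\eta^{-|I|}. \tag{8}$$

The Schur complement $\Sigma=((\Gamma^{-1})_I)^{-1}$ satisfies $u^\top\Sigma u=\min\{v^\top\Gamma v:v_I=u\}$. Hence all eigenvalues of $\Sigma^{-1}\Gamma_I$ are at least one, and the largest is at least $c_I^\top\Gamma_Ic_I/c^\top\Gamma c$. By (7) and (8), for every $s$ with $I_s\ne\emptyset$,
$$\sqrt{\det\Gamma_{I_s}\cdot\det(\Gamma^{-1})_{I_s}}\ \ge\ (\beta^4/\eta)^{|I_s|}. \tag{9}$$

For $i\in I_s$, equation (4) applied to $p_{\tau_i}$ gives $\langle g_s,y_i\rangle=d(s)$. Therefore
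$$\|Q_{I_s}^\top g_s-d(s)\mathbf 1\|_2\le3S\sqrt j\,\epsilon/\beta\le\epsilon/\beta^2\qquad\text{for all }s. \tag{10}$$

Call a matrix $Q$ a *witness* for the list $(\tau_1,\dots,\tau_j)$ if:

- its entries are nonnegative multiples of $\epsilon$;
- its $i$-th column is supported on $\tau_i\cap Y$ and has sum at most one;
- its matrix $\Gamma$ satisfies (9).

The set of witnesses depends neither on $P$ nor on the coefficients. We have shown that if the lemma's conclusion fails, then some list with $h\ge R$ has a witness satisfying (10). All products below range over the states $s\ne s_*$ with $I_s\ne\emptyset$.

**Step 3: the probability for one witness.** Let $\lambda\ge\epsilon$ be a singular value of $Q_{I_s}$. Condition (10) confines the coordinate of $g_s$ along the corresponding left singular vector to an interval of length $2\epsilon/(\beta^2\lambda)$.

These coordinates, taken over all $s\ne s_*$, are orthonormal. By (6), each contributes to the probability bound a factor
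$$\frac{\epsilon}{\beta^4\lambda}\le\frac{2\epsilon}{\beta^4\sqrt{\lambda^2+\epsilon^2}}.$$
The right side exceeds one when $\lambda<\epsilon$, so we may include those singular values too. Thus
$$\Pr\big(Q\text{ satisfies }(10)\big)\le\prod_s\frac{(2\epsilon/\beta^4)^{|I_s|}}{\sqrt{\det\Gamma_{I_s}}}. \tag{11}$$

**Step 4: counting witnesses.** Fix the list. The entries of $\Gamma$ are multiples of $\epsilon^2$ in $[0,2]$, so the symmetric matrix $\Gamma$ takes at most $(2/\epsilon)^{j(j+1)}$ values. Fix one of them.

Let $v_s\in\mathbb R^j$ be the sum of the rows of $Q$ at state $s$. It is supported on $I_s$. It determines those rows, because each $\tau_i$ takes one action at $s$.

Every row $v$ of $Q$ satisfies $vv^\top\preceq\Gamma$, and hence $v^\top\Gamma^{-1}v\le1$. At most $j$ rows at $s$ are nonzero, so $v_s^\top\Gamma^{-1}v_s\le j^2$.

Place a cube of side $\epsilon$ in $\mathbb R^{I_s}$ around each possible $v_s$. Since $\Gamma^{-1}\preceq\epsilon^{-2}\mathrm{Id}$, these disjoint cubes lie in the ellipsoid $\{v:v^\top(\Gamma^{-1})_{I_s}v\le4j^2\}$. Comparing volumes, the number of possible $v_s$ is at most
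$$\frac{(4j/\epsilon)^{|I_s|}}{\sqrt{\det(\Gamma^{-1})_{I_s}}}. \tag{12}$$
At $s_*$ we use the trivial count $(2/\epsilon)^j$.

**Step 5: the union bound.** Multiply (11) and (12), and apply (9). For a fixed list, the probability that some witness satisfies (10) is at most
$$(2/\epsilon)^{j(j+2)}\prod_s\Big(\frac{8j\eta}{\beta^8}\Big)^{|I_s|}\le(2/\epsilon)^{4k^2}\Big(\frac\eta{\beta^9}\Big)^{h-2k}.$$

A list is determined by its $h$ triples $(i,s,\tau_i(s))$ with $i\in I_s$. So at most $(2kSA)^h\le\beta^{-h}$ lists have total distance $h$. Since $\eta/\beta^{10}\le\eta^{1/2}$, the total probability is at most
$$(2/\epsilon)^{4k^2}\eta^{-2k}\sum_{h\ge R}\eta^{h/2}\le2^{4k^2+1}\eta^{R/2-8k^3-2k}\le\eta^{1+(R-20k^3)/2}.$$
The last inequality uses $2k^3-2k\ge3k^2$ and $\eta\le2^{-20}$. ∎

### B.3 Proof of Theorem 4.2

Set $\eta=\nu_{\min}^2\beta^{20}$ and $R=20k^3$. The distance assumption implies $S\ge40k^3$. Assume $\mathcal G$, inequality (3), and the conclusion of Lemma B.2 for each $\pi\in T$. Since $k\eta\le\delta$, these fail with total probability at most $3\delta$.

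**Unmixing.** By (3) and $n_u\ge\eta^{-5k}$, we have $\|\hat p-p\|_1<\eta^{2k}/2$. The fitted mixture $p'$, with policy set $T'$, therefore satisfies $\|p-p'\|_1<\eta^{2k}$. Write
$$p-p'=\sum_{\pi\in T\cup T'}c_\pi p_\pi,$$
where $c_\pi$ is the true weight minus the fitted weight.

The open balls of radius $R$ around the members of $T$ are disjoint. If $\pi\in T$ has $|c_\pi|\ge\eta$, then Lemma B.2, applied to $\pm(p-p')$, puts two members of $T'$ in its ball. If $|c_\pi|<\eta\le\nu_{\min}$, then $\pi$ itself belongs to $T'$.

Since $|T'|\le k$, the first case never occurs. Hence $T'=T$ and, after relabeling, $|\hat\nu_i-\nu_i|<\eta$. With $\zeta=\alpha\beta^3$, it follows that
$$\|\hat r_i-r_i\|_\infty\le4\eta/\nu_{\min}<\zeta/4.$$

For the uniform claim in Section 4.5, take $R=20k^3+S/10$. The failure probability in Lemma B.2 is then at most $\eta A^{-S}$, which permits a union bound over all policies $\pi$.

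**Separation of the scores.** Fix $i\ne1$ and a state $s$. Choose a pair $x_0=(s_0,\pi_1(s_0))\notin\pi_i$, and condition on all $\xi_x$ with $x\ne x_0$. This fixes $d_i$. Call a value of $m_{x_0}$ *bad* if $\mathcal G$ holds and $|\alpha d_1(s)-\nu_id_i(s)|<\zeta$.

Take two bad values $m,m'$, with kernels $P,P'$ and occupancies $d_1,d_1'$. Let $f=(\mathrm{Id}-\gamma P'_{\pi_1})^{-1}e_s$. Subtracting the two flow equations gives
$$d_1(s)-d_1'(s)=-d_1(s_0)\,\langle m-m',f\rangle,$$
so $|\langle m-m',f\rangle|\le2\zeta/(\alpha\beta)=2\beta^2$.

Compare the identity $f-\gamma P'_{\pi_1}f=e_s$ at $s$ and at another state. This gives $1\le2(\max f-\min f)$, so the projection of $f$ onto $H$ has norm at least $1/3$.

Hold $m'$ fixed. Along one unit direction in $H$, all bad values then lie in an interval of length $12\beta^2$. The vector $m_{x_0}$ is uniform on a simplex that contains a ball of radius $\gamma\sigma/S$. By Lemma B.1, it is bad with probability at most $6S^2\beta^2/(\gamma\sigma)$. Summing over $i$ and $s$ gives at most $6k\beta\delta/A\le\delta$.

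Outside this event, $|r_1(x)-r_i(x)|\ge\zeta$ for every $x\in\pi_1$ and $i\ne1$. For $x\in\pi_i$, this is the bound just proved, since $p(x)\le1$. For $x\notin\pi_i$, we have $r_i(x)=0$ and $r_1(x)\ge\alpha\beta$.

**Naming.** With probability at least $1-(1-\alpha)^{n_c}\ge1-\delta$, some scored pair belongs to $\pi_1$. Such pairs have confidence at least $\alpha\beta\geq\zeta$, and all other pairs have confidence zero. So the pair $x$ with the largest reported score belongs to $\pi_1$.

Then $|\hat r_1(x)-\tilde r|<\zeta/2$, while $|\hat r_i(x)-\tilde r|>\zeta/2$ for $i\ne1$. The algorithm returns $\pi_1$. ∎

### B.4 Proof of Proposition 4.3

Draw $\pi_1,\dots,\pi_k$ uniformly, independently of each other and of $P$. By Hoeffding's inequality, all pairwise distances are at least $S/8\ge40k^3$ with probability at least $1-k^2e^{-9S/32}\ge3/4$. So the learner succeeds with probability at least $1/2$. By Fano's inequality, the data carry at least $S/2-1$ bits of information about $\pi_1$, given $P$.

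The unlabeled data are informative only through their histogram $N$, which takes at most $(n_u+1)^{2S}$ values. By symmetry and the independence of the policies,
$$k\,I(\pi_1;N\mid P)\le I(\pi_1,\dots,\pi_k;N\mid P)\le2S\log_2(n_u+1).$$
The scored data add at most their entropy, which is at most $n_c(b+\log_22S)$. ∎

## C Proof for Algorithm 2

### C.1 Proof of Theorem 4.4

**(a)** Changing the signs of columns does not affect $\kappa$, so assume $x_s^+\in\pi_1$. Then
$$B_s=\Pi\big(\alpha d_1(s)m_{x_s^+}-(1-\alpha)d_2(s)m_{x_s^-}\big),$$
which is affine in $\alpha$.

Let $v$ be a null vector at $\alpha=1$. Then $(v_sd_1(s))_{s\in F}$ extends to an element of $\ker M$ supported on $\pi_1$. By (1), $v$ is constant. So $B$ has rank $D-1$ at $\alpha=1$. Some minor of order $D-1$ is therefore a nonzero polynomial in $\alpha$, of degree at most $D-1$.

**(b)** The bound on $p_{\min}$ holds on $\mathcal G$. For $\kappa$, we may assume by symmetry that $\nu_1\ge1/2$. Write $m_s=m_{(s,\pi_1(s))}$. Condition on all columns of $M$ other than $(m_s)_{s\in F}$. This fixes $E$ and $d_2$.

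Fix $s_0\in F$. Let $M':\mathbb R^{S-1}\to H$ have columns $(m_s)_{s\ne s_0}$. It is almost surely invertible by (1), and
$$m_{s_0}=-M'w,\qquad w_s=d_1(s)/d_1(s_0).$$
Change variables from $m_{s_0}$ to $w$. The joint density of $w$ and $(m_s)_{s\in F\setminus\{s_0\}}$ is proportional to $|\det M'|$, on the set where all columns, including $-M'w$, lie in their simplices.

Fix $s\in F\setminus\{s_0\}$. Condition on $w$ and on all $m_{s'}$ with $s'\neq s,s_0$. This fixes $d_1$ and the $D-2$ columns $B_{s'}$ with $s'\ne s,s_0$. Choose a unit vector $v\in E$ orthogonal to these columns. Condition also on the component of $m_s$ orthogonal to $v$.

Now $\langle v,m_s\rangle$ ranges over an interval, with density proportional to the absolute value of an affine function. On an interval of length $L$, any such density is at most $4/L$. The variable $\langle v,B_s\rangle$ is an affine function of $\langle v,m_s\rangle$ with slope $\pm\nu_1d_1(s)$.

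If the interval contains a point of $\mathcal G$, its length is at least $2\beta\min\{1,1/w_s\}$. The range of $\langle v,B_s\rangle$ then has length at least
$$2\nu_1\beta\min\{d_1(s),d_1(s_0)\}\ge\beta^2.$$
Therefore $\Pr(\mathcal G,\ |\langle v,B_s\rangle|\le t)\le8t/\beta^2$.

Take $t=\delta\beta^2/(8S)$ and sum over $s$. With probability at least $1-2\delta$, each of the $D-1$ columns $(B_s)_{s\ne s_0}$ is at distance at least $t$ from the span of the others. Their least singular value is then at least $t/\sqrt S$, and it is a lower bound on $\kappa$.

**(c)** The support of $p$ has at most $2S$ pairs. All of them are observed with probability at least $1-\delta$. Since $\|m_x\|_2\le\sqrt2$, inequality (3) then gives
$$\|\hat B-B\|_{\rm op}\le2\|\hat p-p\|_2\le\frac{\kappa}{2\sqrt D}.$$
A unit null vector $\hat u$ exists because $\dim E=D-1$. Write $\hat u=au/\sqrt D+v$ with $v\perp u$. By (2),
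$$\kappa\|v\|_2\le\|B\hat u\|_2=\|(B-\hat B)\hat u\|_2.$$
So $\|v\|_2\le1/(2\sqrt D)$ and $|a|>1/2$. Hence $\hat u$ has the sign pattern of $u$ or of $-u$. ∎

## D Proof of Proposition 4.5

**(a)** Let $\mu$ be uniform, and let $P(\cdot\mid x)=\mu$ for all $x$. Draw $\pi_1$ uniformly, and let $\pi_2$ take the other action at every state. Then $p$ is uniform whatever $\pi_1$ is. Each score reveals the expert's action at one state, and its other actions remain independent and uniform.

**(b)** We reduce from PARTITION, with positive rationals $w_1,\dots,w_n$ summing to one. Take states $1,\dots,n$ with $\mu(i)=w_i$, and two absorbing states $+$ and $-$. The actions are also called $+$ and $-$, and at state $i$ each action leads to the absorbing state of the same name.

Let $p$ be the occupancy measure of the uniformly random policy. It has mass $(1-\gamma)w_i/2$ on each pair at state $i$, and mass $\gamma/4$ on each pair at an absorbing state.

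Two policies that mix to $p$ must take opposite actions everywhere. The masses at state $1$ force their weights to be equal. The masses at the absorbing states are then correct exactly when $\sum_{i:\pi_1(i)=+}w_i=1/2$. ∎
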